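# ON LIFTED RELAXATIONS OF ROBUST KNAPSACK AND PACKING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 0-1 packing problems with a fixed number of uncertain constraints, in each of which at most $\Gamma$ weights may increase by at most $\delta$ times their nominal value. The continuous relaxation of the robust counterpart can be arbitrarily weak, even for the knapsack problem. We determine how much sum-of-squares lifting, with products of constraints allowed, is needed to repair it. If the objective is imposed as a constraint, a degree independent of $\Gamma$, $\delta$ and the number of items brings the compact formulation within a factor $1+\varepsilon$ of the bound given by the full Bertsimas–Sim decomposition. For knapsack problems it comes within $1+\varepsilon$ of the integer optimum. The scenario formulation, which has the same continuous relaxation, keeps a gap of order $\delta$ up to degree $\Omega(\Gamma)$. Without the objective constraint, the worst-case gap of the compact formulation of the robust knapsack problem at degree $D\le\Gamma$ is $\Theta((1+\delta)^{1/D})$, and degree $\Theta(\min\{\Gamma,\log(2+\delta)\})$ is necessary and sufficient for any fixed accuracy.

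**Key words.** knapsack problem, robust optimization, worst-case ratio, lift-and-project, sum of squares

**AMS subject classifications.** 90C27, 90C17, 90C22

## 1. Introduction

The model of uncertainty of Bertsimas and Sim owes much of its success to two facts. The robust counterpart of a 0-1 program is a compact mixed-integer program, which can be handed to a general solver [5]. It also decomposes into a family of nominal problems, from which it inherits approximability [4]. However, the second property is not visible in the continuous relaxation of the compact program. Monaci and Pferschy [15] showed that for the knapsack problem this relaxation can exceed the robust optimum by an unbounded factor, against a factor of 2 in the nominal case, and they suggested looking for other bounding procedures.

We ask whether general convexification methods, which know nothing about the decomposition, can recover what is lost. These methods multiply the constraints by one another [20] and by squares [13, 18], up to some degree $D$, and then linearize. The answer turns out to depend on how robustness is written down.

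We consider items $N=\{1,\dots,n\}$ with positive profits $p_j$, and a polytope $Q\subseteq[0,1]^n$ of certain constraints. We assume that $Q$ is *down-closed*: $0\le x'\le x\in Q$ implies $x'\in Q$. The nominal problem has $m$ further rows with nonnegative weights:

$$\max\Big\{p\cdot x\ :\ x\in Q\cap\{0,1\}^n,\quad \sum_{j\in N}w_{kj}x_j\le1\quad(k=1,\dots,m)\Big\}.$$

For $Q=[0,1]^n$ and $m=1$ this is the Knapsack Problem (KP). We make the $m$ rows uncertain, with budget $\Gamma$ and relative deviations at most $\delta$, and prove the following for fixed $m$.

1. If the objective is imposed as a constraint, degree $O(\varepsilon^{-3}\log(1/\varepsilon))$ brings the compact formulation within $1+\varepsilon$ of the decomposition bound (Theorem 5.2). For $Q=[0,1]^n$ it comes within $1+\varepsilon$ of the robust optimum (Theorem 5.3). The degree does not depend on $n$, $\Gamma$ or $\delta$.
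2. The same procedure applied to the scenario formulation has a gap of at least $(1+\delta)/9$ for all $D\le\Gamma/200$ (Theorem 6.1).
3. Without the objective constraint, the compact formulation of the robust knapsack problem has worst-case gap $\Theta((1+\delta)^{1/D})$ for $D\le\Gamma$ (Theorem 4.1). The gap is bounded independently of $\delta$ exactly when $D>\Gamma$ (Theorem 4.2).

## 2. The Uncertain Context

We omit the row index whenever a single row is discussed. In each row at most $\Gamma$ weights may increase, item $j$ by at most $d_j$, where $\Gamma\ge1$ is an integer and $0\le d_j\le\delta w_j$. (In [15], $d_j$ and $\delta$ are called $\overline w_j$ and $\delta_{\max}$.) We put $\Delta=1+\delta$.

The *scenario formulation* replaces each row by

$$\sum_{j\in N}w_jx_j+\sum_{j\in S}d_jx_j\le1\qquad S\subseteq N,\ |S|\le\Gamma. \tag{2.1}$$

The *compact formulation* [5] gives each row its own variables $\pi$ and $\rho$:

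$$\sum_{j\in N}w_jx_j+\sum_{j\in N}\pi_j+\Gamma\rho\le1,\qquad \pi_j+\rho\ge d_jx_j,\qquad\pi_j\ge0,\qquad\rho\ge0. \tag{2.2}$$

Both include the inequalities of $Q$, and their continuous relaxations have the same projection on $x$. Except in §6.1 we work with (2.2).

We denote the robust optimum by $z^R$. The problem with $Q=[0,1]^n$ is called ($m$-RKP), and (RKP) if $m=1$. As in [15], we assume that each item alone is feasible. This is needed only in statements that involve $z^R$.

Setting $\rho=(1-\tau)/\Gamma$ turns (2.2) into a nominal row with capacity $\tau$ and weights

$$a_j(\tau)=w_j+\Big(d_j-\frac{1-\tau}{\Gamma}\Big)^+ .$$

On $[0,1]$ the function $a_j$ is convex and nondecreasing, and its only possible kink is at $\sigma_j=(1-\Gamma d_j)^+$. A binary $x$ satisfies (2.1) if and only if $a(\tau)\cdot x\le\tau$ for some $\tau\in(0,1]$. The value $\tau=0$ can always be replaced by $\tau=1$, since it forces $w\cdot x=d\cdot x=0$.

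For $\tau\in(0,1]^m$, let $Q_\tau$ be the set of points of $Q$ that satisfy the $m$ corresponding nominal rows. The *decomposition bound* is

$$U=\max_{\tau}\ \max\{p\cdot x: x\in Q_\tau\}.$$

Only the values $1$ and $\sigma_j$ matter in each row, so $U$ is the largest of at most $(n+1)^m$ nominal LP bounds.

We now define the lifted relaxations. Write all constraints of a formulation as $g\ge0$. An *RLT functional of degree $D$* is a linear map $L$ from the polynomials of degree at most $D$ in all variables to the reals, such that

- $L$ vanishes on the multiples of each $x_j^2-x_j$;
- $L(g_1\cdots g_h)\ge0$ for every product of $h\le D$ constraints, with repetitions and $h=0$ allowed.

It is an *SOS functional* if also $L(q^2g_1\cdots g_h)\ge0$ for every polynomial $q$ with $2\deg q+h\le D$. It is *normalized* if $L(1)=1$.

Let $P=p\cdot x$. We denote by $z_D$ the supremum of $L(P)$ over the normalized SOS functionals of degree $D$, so that $z_1$ is the continuous bound. We denote by $\hat z_D$ the supremum of the values $V$ for which such a functional still exists after the *objective constraint* $P\ge V$ is added to the formulation. Then $z^R\le\hat z_D\le z_D$. The weaker bounds defined by RLT functionals are $z_D^{\rm RLT}$ and $\hat z_D^{\rm RLT}$. For fixed $D$, the functionals are described by a semidefinite or linear program of size polynomial in that of the formulation.

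For (KP), Karlin, Mathieu and Nguyen [11] proved that level $t$ of the Lasserre hierarchy has gap at most $t/(t-1)$, whereas the Sherali–Adams hierarchy keeps a gap close to 2 for a linear number of levels. Theorem 5.3 extends their approximation scheme to the robust problem and uses their decomposition argument. Kurpisz, Leppänen and Mastrolilli [12] showed, for the minimization version of (KP), that a very small violation can escape many levels. The instance in Theorem 4.1 exploits the same effect.

On the robust side, Atamtürk [1] gave strong formulations, including one built on the decomposition. Büsing, Gersing and Koster [6] used the products $\rho x_j$ in a branch-and-bound algorithm, and Joung, Oh and Lee [10] compared linear relaxations of (RKP). Formulations (2.1) and (2.2) were compared computationally in [3, 7]. We are not aware of an earlier worst-case analysis of lifting for either of them. Our results concern the strength of relaxations, and do not improve the running time of the FPTAS for (RKP) in [16].

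The positive results treat a functional as a probability distribution on sequences of items. They borrow three general ideas: reweighting by a power of a polynomial [2], the counting argument of the sampling lemma [9], and the union bound of sample compression [8].

Section 3 collects the basic tools. In §4 we compute the worst-case ratio of $z_D$, in §5 we prove the approximation schemes, and in §6 we show that two weaker relaxations fail.

## 3. Basic Properties

We write $f\preceq_D f'$ if $f'-f$ is a nonnegative combination of products of at most $D$ constraints, up to multiples of the $x_j^2-x_j$ of degree at most $D$. This implies $L(f)\le L(f')$ for every RLT functional of degree $D$. We omit $D$ when it is clear, and use the following facts freely.

- By Farkas' lemma, every affine inequality valid for the continuous relaxation holds with $\preceq_1$.
- If $f\succeq_D0$ and $f'\succeq_{D'}0$, then $ff'\succeq_{D+D'}0$.
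- If $g\succeq_D0$ and $L$ has degree $D+D'$, then $f\mapsto L(gf)$ is a functional of the same kind and of degree $D'$.
- The values of a normalized functional on the variables form a point of the continuous relaxation. The items with value 1 in such a point form a feasible solution.

**LEMMA 3.1.** *Let $L$ be a normalized SOS functional of degree $D$, let $T=c\cdot x$ with $c\ge0$, and let $R=L(T^D)^{1/D}$. Then $L(T^i)\le R^i$ for $0\le i\le D$.*

*Proof.* For $r>0$, the polynomial $\frac iD r^{i-D}T^D+(1-\frac iD)r^i-T^i$ is nonnegative for $T\ge0$, by the inequality of the means. A univariate polynomial of degree at most $D$ with this property equals $A(T)+TB(T)$, where $A$ and $B$ are sums of squares and both terms have degree at most $D$ (see [19]). Apply $L$ and let $r$ tend to $R$. □

For each row we put

$$s=1-\Gamma\rho,\qquad v_j=w_jx_j+\pi_j,\qquad\text{so that}\qquad 0\preceq_1 w\cdot x\preceq_1\sum_jv_j\preceq_1 s\preceq_11 .$$

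**LEMMA 3.2.** *If $b$ is affine and $b\le a_j$ on $[0,1]$, then $b(s)x_j\preceq_2v_j$.*

*Proof.* The inequality $w_j+\pi_j-b(s)\ge0$ holds whenever $\pi_j$, $\pi_j+\rho-d_j$, $\rho$ and $s$ are nonnegative. Its left side is therefore a nonnegative combination of these four expressions and 1. Multiply by $x_j$, and use $x_j^2=x_j$ and $\pi_jx_j\preceq_2\pi_j$. □

The next lemma shows that the quality of $U$ does not depend on the uncertainty. Its first part uses the merging argument of [15].

**LEMMA 3.3.** *If $Q\subseteq\alpha\,\mathrm{conv}(Q\cap\{0,1\}^n)$, then $U\le(\alpha+2m)z^R$. For ($m$-RKP), $U\le(m+1)z^R$.*

*Proof.* Fix $\tau$ and give item $j$ the size $e_j=\sum_ka_{kj}(\tau_k)/\tau_k$. Split a binary $x\in Q$ into single items, and merge two groups as long as their total size is at most 1. Every final group is feasible, and any two have total size above 1. Hence $p\cdot x\le(1+2e\cdot x)z^R$. This inequality extends to the convex hull, and applying it to $x/\alpha$ with $x\in Q_\tau$ gives the first claim. For $Q=[0,1]^n$, a vertex of $Q_\tau$ has at most $m$ fractional entries, which gives the second. □

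## 4. Worst-Case Performance Ratio

Let $W_D(\delta,\Gamma)$ be the infimum of $z^R/z_D$ over the instances of (RKP) with parameters $\delta$ and $\Gamma$. The worst-case price of robustness is $\Theta(1/\Delta)$ [15]. We show that for $D\le\Gamma$ the ratio $W_D$ is, up to absolute constants, its $D$th root.

### 4.1. The Case $D\le\Gamma$

All our negative results use the instance $I_n$ of (RKP) with $n$ identical items of profit 1, weight $w=1/(\Gamma\Delta)$ and deviation $d=\delta w$. Its optimum is $\min\{n,\Gamma\}$. With each $x\in\{0,1\}^n$ and $u\in[0,1]$ we associate the values

$$\rho=d(1-u),\qquad\pi_j=dux_j. \tag{4.1}$$

Then $\pi_j+\rho-dx_j=d(1-u)(1-x_j)$, so only the capacity constraint can be violated. With $K=\sum_jx_j$, its slack is

$$g=\Big(1-\frac K\Gamma\Big)\frac{1+\delta u}{\Delta}. \tag{4.2}$$

**THEOREM 4.1.**

$$\frac1{16}\,\Delta^{-1/D}\le W_D(\delta,\Gamma)\le132\,\Delta^{-1/D}\qquad\text{for all }\delta>0,\ 1\le D\le\Gamma .$$

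*Moreover, $z_D\le8\Delta^{1/D}U$ for $m=1$, every down-closed $Q$ and every $D\ge1$.*

*Proof.* We begin with the upper bound on $W_D$. Let $M=\lfloor\Delta^{1/D}/44\rfloor$. The bound is trivial if $M<3$, so assume $M\ge3$ and take $I_n$ with $n=M\Gamma$.

Consider the nodes $K_h=h\lfloor\Gamma/D\rfloor$ for $0\le h<D$, and $u_i=i/D$ for $1\le i\le D$. By (4.2), $g\ge1/D^2$ at each pair $(K_h,u_i)$, and $g\ge-M/\Delta$ at $(n,0)$. Lagrange interpolation gives numbers $\lambda_{hi}$ such that

$$H(n,0)=\sum_{h,i}\lambda_{hi}H(K_h,u_i)$$

for every polynomial $H$ of degree below $D$ in each variable. The coefficients for the variable $u$ have absolute values $\binom Di$. Since $n/\lfloor\Gamma/D\rfloor\le2DM$, those for $K$ have absolute values at most $(2DM)^{D-1}/(h!\,(D-1-h)!)$. Using $D^{D-1}/(D-1)!\le e^D$, we get

$$\sum_{h,i}|\lambda_{hi}|\le2^D(4M)^{D-1}e^D.$$

Define a measure as follows. Put mass 1 on the point $x=(1,\dots,1)$, $u=0$. For each $h$ and $i$, spread mass $|\lambda_{hi}|D^2M/\Delta$ evenly over the points with $K=K_h$ and $u=u_i$. The latter masses add up to at most $(16eM)^D/\Delta\le1$. Let $L$ be integration against this measure after the substitution (4.1).

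A product $q^2g_1g_2\cdots$ of degree at most $D$ that contains $g$ an even number of times is pointwise nonnegative. Any other has the form $gf$, where $f$ is nonnegative on $\{0,1\}^n\times[0,1]$ and has degree below $D$ in $x$ and in $u$. The average of $f$ over the vectors with $K$ ones is a polynomial $H(K,u)$ of degree below $D$ in each variable [14]. Therefore

$$L(gf)\ge\frac M\Delta\Big(\sum_{h,i}|\lambda_{hi}|H(K_h,u_i)-H(n,0)\Big)\ge0 .$$

So $L$ is an SOS functional with $L(1)\le2$ and $L(P)\ge n$. This gives $z_D/z^R\ge M/2\ge\Delta^{1/D}/132$.

For the lower bound it suffices, by Lemma 3.3, to prove the last claim of the theorem. Scale the profits so that $U=1$, and let $L$ be a normalized SOS functional of degree $D$. Scaling a point down into $Q_\tau$ shows that

$$p\cdot x\le\max\{1,\ a(\tau)\cdot x/\tau\}\qquad x\in Q,\ \tau\in(0,1]. \tag{4.3}$$

Since $a(1)\le\Delta w$, this settles $D=1$ and gives $P\preceq_11+\Delta s$.

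Let $D\ge2$. Put $p'_j=\min\{p_j,1/\Gamma\}$ and $T=p'\cdot x$. Let $x'$ be the restriction of the point $L(x)$ to the items with $p_j>1/\Gamma$. Lemma 3.2 with $b=a_j(0)$ gives $a(0)\cdot x'\le1$. As $a_j(1)\le a_j(0)+1/\Gamma$, inequality (4.3) yields $p\cdot x'\le1+p'\cdot x'$. Hence

$$L(P)\le1+L(T)\le1+R,\qquad\text{where } R=L(T^D)^{1/D}.$$

Number the items so that $\sigma_1\le\dots\le\sigma_n$, and let $Z_j=\sum_{i\ge j}p'_ix_i$. Comparing coefficients, and using Lemma 3.2, we have

$$\tfrac12T^2\preceq_2\sum_jp'_jx_jZ_j,\qquad p'_j(s-\sigma_j)x_j\preceq_2v_j. \tag{4.4}$$

Note also that if $\sigma_j>0$, then $a_i(\sigma_j)=w_i$ for all $i\ge j$.

*Case (i): $D=2$.* Let $\tau_j=\max\{\sigma_j,1/\Delta\}$. Applying (4.3) to the items $i\ge j$, with $\tau=\sigma_j$ or $\tau=1$, gives $Z_j\preceq_11+s/\tau_j$. By (4.4), $p'_jx_js/\tau_j\preceq_2\Delta v_j+p'_jx_j$. Summing over $j$ gives $\frac12T^2\preceq_22T+\Delta$. Lemma 3.1 now yields $R\le2+\sqrt{4+2\Delta}$, so $1+R\le8\sqrt\Delta$.

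*Case (ii): $D\ge3$.* Let $Z'_j=\sum_{i\ge j}\min\{p'_i,w_i/\sigma_j\}x_i$, with $Z'_j=Z_j$ if $\sigma_j=0$. Then

$$\sigma_jZ'_j\preceq_1s,\qquad Z_j\preceq_11+Z'_j .$$

The second inequality follows from (4.3) with $\tau=\sigma_j$, applied to the items $i\ge j$ with $p'_i>w_i/\sigma_j$. Together with (4.4) and $Z_j'\preceq_1T$, we obtain in degree 3

$$s\big(\tfrac12T^2-T\big)\preceq\sum_jsp'_jx_jZ'_j\preceq\sum_jv_jZ'_j+\sum_jp'_jx_j\sigma_jZ'_j\preceq2sT .$$

Thus $sT^2\preceq_36sT$, and $L(sT^{D-1})\le6L(sT^{D-2})$. Lemma 3.1, applied to $f\mapsto L(sf)/L(s)$, gives $L(sT^{D-1})\le6^{D-1}L(s)\le6^{D-1}$. (If $L(s)=0$, then $L(sT^{D-1})=0$, since $T$ is bounded on $Q$.)

Finally, multiply $T\preceq_11+\Delta s$ by $T^{D-1}$. This gives $R^D\le R^{D-1}+6^{D-1}\Delta$. Hence $R\le1+6\Delta^{1/D}$ and $1+R\le8\Delta^{1/D}$. □

With $D=\Gamma$ and $\delta$ large, the instance above has gap at least $n/(2D)$. Thus a constant ratio for $z_D$ may require a degree linear in $n$, in contrast with (KP).

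### 4.2. The Case of Larger Degree

Once the degree exceeds the total budget, the dependence on $\delta$ disappears.

**THEOREM 4.2.**

$$z_D\le\frac{D}{D-m\Gamma}\,U\qquad\text{for all }D>m\Gamma .$$

*For ($m$-RKP) and every integer $r\ge1$,*

$$z_D\le\frac D{D-m\Gamma-r}\Big(1+\frac mr\Big)z^R\qquad\text{for all }D>m\Gamma+r.$$

*Proof.* Put $r=0$ and $B=U$ for the first claim, and $B=(1+m/r)z^R$ for the second. For each row fix an order of the items by nonincreasing deviation, and fix one more order by nonincreasing profit. For $S\subseteq N$, let $N(S)$ consist of $S$ and of all items that are preceded by at least $\Gamma$ items of $S$ in every deviation order and by at least $r$ items of $S$ in the profit order.

Let $\bar x$ be a point of the continuous relaxation that equals 1 on $S$, and let $x'$ be its restriction to $N(S)$. We claim that $p\cdot x'\le B$. In each row let $\theta$ be the $\Gamma$th largest deviation in $S$, or $\theta=0$ if $|S|<\Gamma$. Inequality (2.1) for the first $\min\{\Gamma,|S|\}$ items of $S$ shows that $x'$ satisfies the nominal row with $\tau=1-\Gamma\theta$. Hence $p\cdot x'\le U$. For ($m$-RKP), keep $S$ fixed and move to an optimal vertex in the variables of $N(S)\setminus S$. It has at most $m$ fractional items, each of profit at most $p(S)/r\le z^R/r$. This proves the claim.

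Let $L$ be a normalized SOS functional of degree $D$. Give each sequence $\omega\in N^D$ the weight $L(\prod_ip_{\omega_i}x_{\omega_i})\ge0$. These weights are invariant under permuting the positions, and they add up to $L(P^D)$.

Call position $i$ *redundant* if $\omega_i\in N(S)$, where $S$ is the set of entries in the other positions. A nonredundant entry occurs only once, and is among the first $\Gamma$ distinct entries in a deviation order or the first $r$ in the profit order. So at least $D-m\Gamma-r$ positions are redundant.

Now fix the first $D-1$ entries, and apply the claim to the point obtained by reweighting $L$ with their product. (If this product has value zero, so do all its extensions.) It follows that the sequences with redundant last position have total weight at most $B\,L(P^{D-1})$. Hence

$$(D-m\Gamma-r)\,L(P^D)\le D\,B\,L(P^{D-1}),$$

and Lemma 3.1 completes the proof. □

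## 5. Approximation Schemes

We now remove the dependence on $\Gamma$. The difficulty is that the relevant values of $\tau$ may range over arbitrarily many orders of magnitude, so that an additive estimate of $s$ is of no use. Instead, we let a short sample of items choose $\tau$, and we measure all errors relative to $s$.

### 5.1. General Packing Problems

In the next lemma $U=1$, $0<\varepsilon\le1/4$, and $t$ is a positive integer with

$$(m+1)(t+1)^m<e^{\varepsilon^3t}. \tag{5.1}$$

This implies $t\ge m/\varepsilon^2$. For fixed $m$, it holds for all $t$ above a threshold of order $\varepsilon^{-3}\log(1/\varepsilon)$. We put $G=\prod_{k=1}^m(s_k+\varepsilon/\Delta)$.

**LEMMA 5.1.** *Let $L$ be an RLT functional of degree $t+m$ with $L(GP^t)>0$, and let $R>0$ satisfy*

$$L(GP^h)\le R^{h-t}L(GP^t)\qquad h=0,\dots,t. \tag{5.2}$$

*Then $1/R\ge1-(m+5)\varepsilon$.*

*Proof.* We may assume $R\ge1$. For a sequence $\omega$ of items let $y_\omega=\prod_ip_{\omega_i}x_{\omega_i}$, and let $\omega-i$ be $\omega$ without its $i$th entry. We draw $\omega\in N^t$ with probability $L(Gy_\omega)/L(GP^t)$.

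*Step 1: a sequence chooses a nominal row.* Fix a row and define

$$c_\tau(j)=\min\Big\{\frac{a_j(\tau)}{\tau p_j},\frac1\varepsilon\Big\},\qquad\Phi(\omega)=\min_{0<\tau\le1}\sum_ic_\tau(\omega_i).$$

As a function of $1/\tau\in[1,\infty)$, the sum is nonnegative. It is concave on each interval into which the points $1/\sigma_{\omega_i}$ divide this half-line. Hence the minimum is attained at $\tau=1$ or at some $\tau=\sigma_{\omega_i}>0$.

Since $a_j(\tau)\ge w_j\ge a_j(1)/\Delta$, we have for all $\tau\in[0,1]$

$$\sum_i\frac{a_{\omega_i}(\tau)}{p_{\omega_i}}\ge\Phi(\omega)\max\Big\{\tau,\frac1\Delta\Big\}\ge\Phi(\omega)\,\frac{\tau+\varepsilon/\Delta}{1+\varepsilon}.$$

The left side is convex and the right side is affine. At a point of $[0,1]$ that minimizes their difference, the left side has a supporting line that lies above the right side on $[0,1]$. A supporting line of a sum is a sum of supporting lines. So the inequality between the outer terms remains true when each $a_{\omega_i}$ is replaced by a suitable affine $b_i\le a_{\omega_i}$. Substitute $s$ for $\tau$, multiply by $y_\omega$ and apply Lemma 3.2. For $\omega\in N^h$ this gives

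$$\Phi(\omega)\Big(s+\frac\varepsilon\Delta\Big)y_\omega\preceq_{h+1}(1+\varepsilon)\sum_{i=1}^hv_{\omega_i}\,y_{\omega-i}. \tag{5.3}$$

*Step 2: $\Phi$ is rarely large.* For $0\le h\le t$ let

$$M_h=\sum_{\omega\in N^h}e^{\varepsilon^2\Phi(\omega)}L(Gy_\omega),\qquad\text{so that }M_0=L(G).$$

Multiply (5.3) by $e^{\varepsilon^2\Phi(\omega)}$ and by the other $m-1$ factors of $G$, and sum over $\omega$. On the right we use $\Phi(\omega)\le\Phi(\omega-i)+1/\varepsilon$ and then $\sum_jv_j\preceq s+\varepsilon/\Delta$. The result is

$$\sum_{\omega\in N^h}\Phi(\omega)\,e^{\varepsilon^2\Phi(\omega)}L(Gy_\omega)\le e^{2\varepsilon}h\,M_{h-1}.$$

Let $\beta=e^{2\varepsilon}/R$. The sequences with $\Phi(\omega)>\beta h$ thus contribute at most $R\,M_{h-1}$ to $M_h$. The others contribute at most $e^{\varepsilon^2\beta t}L(GP^h)$. By induction and (5.2),

$$M_t\le e^{\varepsilon^2\beta t}\sum_{h=0}^tR^{t-h}L(GP^h)\le(t+1)\,e^{\varepsilon^2\beta t}L(GP^t).$$

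Since $\beta\le1/R+3\varepsilon$, Markov's inequality gives, for each row $k$,

$$\Pr\big[\Phi_k(\omega)>(1/R+4\varepsilon)t\big]\le(t+1)e^{-\varepsilon^3t}. \tag{5.4}$$

*Step 3: dual solutions of the nominal problems.* Fix $\tau\in(0,1]^m$. Since $U=1$, LP duality gives $\lambda\in\mathbb R_+^m$, depending on $\tau$, with

$$\sum_j\Big(p_j-\sum_k\lambda_k\frac{a_{kj}(\tau_k)}{\tau_k}\Big)^+x_j\le1-|\lambda|\qquad\text{for all }x\in Q.$$

Here $|\lambda|=\sum_k\lambda_k\le1$, and positive parts may be taken because $Q$ is down-closed. Let $\psi_\tau(j)$ be the coefficient of $x_j$ divided by $p_j(1-|\lambda|+\varepsilon)$. Then

$$0\le\psi_\tau(j)\le1/\varepsilon,\qquad\Psi_\tau:=\sum_j\psi_\tau(j)\,p_jx_j\preceq_11.$$

Moreover, every item satisfies

$$1\le(1-|\lambda|+\varepsilon)\,\psi_\tau(j)+\sum_k(\lambda_k+\varepsilon)\,c_{k,\tau_k}(j). \tag{5.5}$$

This is clear if some $c_{k,\tau_k}(j)$ equals $1/\varepsilon$, and otherwise it follows from the definition of $\psi_\tau$.

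*Step 4: $\psi_\tau$ is rarely large.* A *rule* specifies, for each row $k$, either $\tau_k=1$ or a position $i$. In the latter case it sets $\tau_k=\sigma_{k,\omega_i}$, or $\tau_k=1$ if this number is zero. There are $(t+1)^m$ rules. By Step 1, for every $\omega$ some rule produces a vector $\tau$ that attains all the minima $\Phi_k(\omega)$.

Fix a rule, and let $I$ be the set of the $h\le m$ positions it uses. Summing first over the entries outside $I$, we get

$$L(GP^t)\ \mathbb E\prod_{i\notin I}\big(1+\varepsilon^2\psi_\tau(\omega_i)\big)=\sum_{\omega'\in N^I}L\big(Gy_{\omega'}(P+\varepsilon^2\Psi_{\tau(\omega')})^{t-h}\big)\le L\big(GP^h(P+\varepsilon^2)^{t-h}\big).$$

By (5.2), the right side is at most $e^{\varepsilon^2t/R}L(GP^t)$. We have $\ln(1+\xi)\ge\xi/(1+\varepsilon)$ for $0\le\xi\le\varepsilon$. So Markov's inequality shows that

$$\sum_{i\notin I}\psi_\tau(\omega_i)\le(1+\varepsilon)(1/R+\varepsilon)t$$

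except with probability at most $e^{-\varepsilon^3t}$. The positions in $I$ add at most $m/\varepsilon\le\varepsilon t$. Hence, for each rule,

$$\Pr\Big[\sum_i\psi_\tau(\omega_i)>(1/R+4\varepsilon)t\Big]\le e^{-\varepsilon^3t}. \tag{5.6}$$

*Step 5: conclusion.* By (5.1), some $\omega$ avoids the events in (5.4) for all rows and in (5.6) for all rules. Take a rule whose vector $\tau$ attains all $\Phi_k(\omega)$, and average (5.5) over the entries of $\omega$. The coefficients in (5.5) add up to $1+(m+1)\varepsilon$, so

$$1\le\big(1+(m+1)\varepsilon\big)(1/R+4\varepsilon).$$

This implies the claim. □

**THEOREM 5.2.** *For every $m$ there is a constant $c$ such that, for every down-closed $Q$, all $n$, $\Gamma$ and $\delta$, and $0<\varepsilon\le1/2$,*

$$\hat z_D\le\hat z_D^{\rm RLT}\le(1+\varepsilon)U\qquad\text{for }D\ge c\,\varepsilon^{-3}\log(1/\varepsilon),$$

$$z_D\le(1+\varepsilon)U\qquad\text{for }D\ge c\,\big(\varepsilon^{-3}\log(1/\varepsilon)+\varepsilon^{-1}\log\Delta\big).$$

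*Proof.* Let $U=1$ and $t=D-m$. It suffices to obtain a factor $1+O(m\varepsilon)$ for $\varepsilon\le1/(2m+10)$.

Let $L$ be a normalized RLT functional for the formulation with $P\ge V$, where $V>0$. Then $L(G)\ge(\varepsilon/\Delta)^m>0$, and $L(GP^{h+1})\ge V\,L(GP^h)$ for $h<t$. So (5.2) holds with $R=V$, and Lemma 5.1 gives $V\le1+O(m\varepsilon)$.

Now let $L$ be a normalized SOS functional, without the objective constraint, and put $R=(L(GP^t)/L(G))^{1/t}$. If $R>0$, then Lemma 3.1 applied to $f\mapsto L(Gf)/L(G)$ gives (5.2). Thus $R\le1+O(m\varepsilon)$ in any case. Since $(\varepsilon/\Delta)^m\preceq G\preceq2^m$, we have

$$L(P)^t\le L(P^t)\le(\Delta/\varepsilon)^mL(GP^t)\le(2\Delta/\varepsilon)^mR^t.$$

For $t\ge\varepsilon^{-1}\ln(2\Delta/\varepsilon)$ this gives $L(P)\le e^{m\varepsilon}R$. □

By Lemma 3.3, if the certain constraints have integrality gap $\alpha$, these bounds are at most $(1+\varepsilon)(\alpha+2m)z^R$.

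### 5.2. Knapsack Problems

For $Q=[0,1]^n$ the decomposition bound can be replaced by the integer optimum.

**THEOREM 5.3.** *For every $m$ there is a constant $c$ such that, for every instance of ($m$-RKP) and $0<\varepsilon\le1/2$,*

$$\hat z_D\le(1+\varepsilon)z^R\qquad\text{for }D\ge c\,\varepsilon^{-3}\log(1/\varepsilon),$$

$$z_D\le(1+\varepsilon)z^R\qquad\text{for }D\ge c\,\big(\varepsilon^{-3}\log(1/\varepsilon)+\varepsilon^{-1}\min\{\Gamma,\log\Delta\}\big).$$

*Proof.* Again a factor $1+O(m\varepsilon)$ suffices. Theorem 4.2 with $r=\lceil1/\varepsilon\rceil$ gives this factor for $D\ge(1+1/\varepsilon)(m\Gamma+r)$. This proves the bound in terms of $\Gamma$, and both claims when $\Gamma<\varepsilon^{-2}$.

Assume now that $\Gamma\ge\varepsilon^{-2}$ and $z^R=1$. Let $L$ be a normalized SOS functional of degree $D$, with or without a constraint $P\ge V$.

We first fix the large items, following [11]. Let $\Lambda=\{j:p_j>\varepsilon\}$, $\kappa=\lfloor1/\varepsilon\rfloor$ and $x_S=\prod_{j\in S}x_j$. A set $S$ of $\kappa+1$ items of $\Lambda$ is infeasible, so $L(x_S)=0$. By the Cauchy–Schwarz inequality, $L(x_Sf)=0$ whenever $\deg f\le D/2$. For $J\subseteq\Lambda$ with $|J|\le\kappa$ let

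$$\chi_J=\sum_{J\subseteq S\subseteq\Lambda,\ |S|\le\kappa}(-1)^{|S\setminus J|}x_S .$$

On the binary vectors indexed by $\Lambda$ with at most $\kappa$ ones, $\chi_J$ is the indicator of $J$. A multilinear polynomial that vanishes on all these vectors has only monomials of degree above $\kappa$. Hence $\sum_J\chi_J=1$, and $L(\chi_Jf)=L(\chi_J^2f)$ for $\deg f\le D':=\lfloor D/2\rfloor-2\kappa$.

So $L_J(f)=L(\chi_Jf)$ defines SOS functionals of degree $D'$ that add up to $L$. For the same reason, $L_J$ vanishes on the multiples of $1-x_j$ for $j\in J$ and of $x_j$ for $j\in\Lambda\setminus J$. If $L_J(1)=0$, then $L_J(P)=0$. We therefore fix $J$ with $L_J(1)>0$ and normalize $L_J$. The set $J$ is feasible.

In each row, the capacity left by $J$ when $\rho=\theta$ is

$$C(\theta)=1-\Gamma\theta-\sum_{j\in J}\big(w_j+(d_j-\theta)^+\big).$$

Since $|J|\le\varepsilon\Gamma$, we have $C(0)\ge0$, and all slopes of $C$ lie between $-\Gamma$ and $-(1-\varepsilon)\Gamma$. If $\theta_0\ge0$ is the root of $C$, then

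$$(1-\varepsilon)\Gamma(\theta_0-\theta)\le C(\theta)\le\Gamma(\theta_0-\theta)\qquad0\le\theta\le\theta_0. \tag{5.7}$$

Every point of the continuous relaxation that equals 1 on $J$ has $\sum_{j\notin\Lambda}v_j\le C(\rho)$. It therefore has $\rho\le\theta_0$, and satisfies

$$\sum_{j\notin\Lambda}v_j+\Gamma\rho\le\Gamma\theta_0 .$$

Consider the reduced instance on $N\setminus\Lambda$ in which each row has capacity $\Gamma\theta_0$. A row with $\theta_0=0$ is deleted together with its items of positive weight, which are forced to zero. After scaling, this instance has the same $\Gamma$ and $\delta$. By Farkas' lemma, $L_J$ is an SOS functional of degree $D'$ for it. If $P\ge V$ was imposed, then $L_J$ also respects the objective constraint with value $V-p(J)$.

Let $U'$ be the decomposition bound of the reduced instance. For the stated degrees, Theorem 5.2 bounds $V$ in the first case, and $L_J(P)$ in the second, by $p(J)+(1+\varepsilon)U'$.

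Take a point that attains $U'$ and multiply it by $1-\varepsilon$. By (5.7), it fits into the capacities $C(\theta)$ of the corresponding nominal rows. Pass to an optimal vertex of this linear program, drop its at most $m$ fractional items, and add $J$. The result is feasible, so $p(J)+(1-\varepsilon)U'\le1+m\varepsilon$. Hence $p(J)+(1+\varepsilon)U'\le1+O(m\varepsilon)$, which proves both claims. □

Theorems 4.1 and 5.3 show that, for (RKP) and fixed $\varepsilon$, the smallest degree that guarantees $z_D\le(1+\varepsilon)z^R$ is $\Theta(\min\{\Gamma,\log(2+\delta)\})$.

## 6. Worst-Case Performance of Weaker Relaxations

### 6.1. The Scenario Formulation

The variables $\rho$ and $\pi$ do not affect the continuous bound. Nevertheless, the results of §5 that are uniform in $\Gamma$ fail without them.

**THEOREM 6.1.** *For all $\delta>0$ and $1\le D\le\Gamma/200$, there is an instance of (RKP) on which the scenario formulation has*

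$$\hat z_D\ge\frac{\Delta}{9}\,z^R .$$

*Proof.* Let $V=\lfloor\Gamma\Delta/8\rfloor\ge\Gamma\Delta/9$ and take $I_{2V}$. Group the items in pairs, and choose one item from each pair by independent fair bits. Let $L$ be the expectation. The objective constraint $P\ge V$ always holds with equality.

The slack of (2.1) for a set $S$ lies between $7/8-\sum_{j\in S}x_j/\Gamma$ and 1. So its absolute value is at most 1. By Hoeffding's inequality, it is below $1/4$ with probability at most $e^{-\Gamma/32}$.

Every product to be t{}ested has the form $fF$, where $F$ is a product of at most $D$ such slacks and $f\ge0$ has degree at most $D$ in the bits. A polynomial of degree at most $D$ in independent fair bits satisfies $\|f\|_2\le e^D\|f\|_1$ [17, Theorem 9.22]. Let $E$ be the event that some factor of $F$ is below $1/4$. By the Cauchy–Schwarz inequality,

$$L(fF)\ge4^{-D}L(f)-2\,\mathbb E[f\,\mathbf 1_E]\ge\big(4^{-D}-2\sqrt D\,e^De^{-\Gamma/64}\big)L(f).$$

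The last factor in parentheses is nonnegative, since $2\sqrt D\le2^D$ and $64\ln(8e)<200$. Hence $\hat z_D\ge V$, while $z^R\le\Gamma$. □

The proof of Theorem 4.2 uses only (2.1), so it applies to this formulation too. Thus, for large $\delta$, the degree that the scenario formulation of (RKP) needs for a constant ratio is $\Theta(\Gamma)$.

### 6.2. Linear Lifting

The first bound of Theorem 5.2 uses the objective constraint but no squares, and the second uses squares but no objective constraint. One cannot drop both.

**THEOREM 6.2.** *For all $\delta>0$, $\Gamma\ge1$ and $D\ge1$, there is an instance of (RKP) with*

$$z_D^{\rm RLT}\ge\frac{\delta}{2eD}\,z^R .$$

*Proof.* Take $I_n$ with $n\ge\Gamma\Delta$, and let $\gamma=\Gamma\delta/(2eDn)\le1/(2D)$. Regard polynomials as functions of $(x,u)$ by (4.1). With $\mathbf e_j$ the $j$th unit vector, put

$$L(f)=\tfrac12f(0,0)+\tfrac12f(0,1/D)+\gamma\sum_j\big(f(\mathbf e_j,0)-f(0,0)\big).$$

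Then $L(1)=1$ and $L(P)=\Gamma\delta/(2eD)$.

Let $f$ be a product of at most $D$ constraints. All points in the definition of $L$ are feasible, so $L(f)\ge0$ if $f(0,0)=0$. Otherwise scale $f$ so that $f(0,0)=1$. Then $f$ is a positive multiple of a product of $h\ge0$ factors $g$ and at most $D-h$ factors of the form $1-x_j$, $1-u$ or $(1-u)(1-x_j)$.

By (4.2), $f(\mathbf e_j,0)\ge1-h/\Gamma$ for all but at most $D$ items. Also

$$f(0,1/D)\ge(1-1/D)^{D-h}(1+\delta/D)^h\ge\frac{h\delta}{eD}.$$

Therefore

$$L(f)\ge\frac12+\frac{h\delta}{2eD}-\gamma D-\frac{\gamma nh}{\Gamma}\ge0 ,$$

so $L$ is an RLT functional. □

## 7. Conclusions

We studied whether general convexification can repair the weak bound of the Bertsimas–Sim counterpart of a packing problem. With a fixed number of uncertain rows and the objective imposed as a constraint, the compact formulation reaches the decomposition bound to any fixed accuracy at a degree independent of the data. For knapsack problems it reaches the integer optimum in the same sense. The scenario formulation does not, although the two are indistinguishable as linear programs. Without the objective constraint, we found the worst-case ratio for (RKP) up to absolute constants for every degree $D\le\Gamma$. The budget has almost no influence on the worst-case price of robustness [15], but it marks the exact degree beyond which this ratio stops depending on $\delta$.

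We did not try to optimize the dependence on $\varepsilon$, and we do not know whether degree $O(1/\varepsilon)$ suffices for $\hat z_D$. Our positive results are stated for relaxations that allow products of constraints, and for down-closed certain constraints. It would be of interest to know which of them survive when either assumption is removed.
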